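\documentclass[oneside,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\def\R{\mathbb{R}}
\def\gph{\mathop{\rm gph}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On switching of path-following methods on uniform grids and a root condition for definable differential generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count how often a path computed on a uniform grid passes from one piece of a nonsmooth problem to another. Consider differential generalized equations whose right-hand side and solution mapping are Lipschitz continuous and definable in an o-minimal structure, for instance semialgebraic. For every irreducible, consistent linear multistep method we determine the worst-case growth of this count as the step $h$ tends to zero. It is bounded if and only if the first characteristic polynomial has only simple positive roots. It has order $h^{1/\mu-1}$ if the roots are positive with maximal multiplicity $\mu$, and order $h^{-1}$ otherwise.

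The upper bounds come from a general theorem. If $V$ is definable and $\lambda$-Lipschitz, and $\psi$ acts on each coordinate by a continuous nondecreasing piecewise affine function, then $K$ steps of $x\mapsto\psi(x+V(x))$ enter or leave a definable set at most $N(1+\lambda K)$ times. The constant $N$ is uniform in definable families and does not depend on the slopes of $\psi$. For schemes with bounded switching we deduce that the semismooth$^*$ inequality with tolerance $\varepsilon$ fails between consecutive computed points at most $\mathcal O(1/\varepsilon)$ times, however fine the grid is. We also treat Euler schemes for circuits with ideal diodes.
\end{abstract}

\section{Introduction}

In 2021, H. Gfrerer and J. Outrata \cite{GO} proposed a Newton method for an inclusion $0\in G(u)$ that linearizes the graph of $G$ itself. From a point $(\hat u,\hat y)\in\gph G$ it moves to
\begin{equation}\label{eqNewton}
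\hat u-A^{-1}B\hat y,
\end{equation}
where the rows of $(A\mid -B)$ are limiting normals to $\gph G$ at that point. The step is accurate when these normals are nearly orthogonal to the chord leading to the solution. This property is called semismoothness$^*$.

T. Roubal and J. Valdman \cite{RV} follow a solution of a parametric inclusion by taking one such step per grid point. Their estimate on a uniform grid assumes that semismoothness$^*$ is uniform along the path. The assumption fails where the path runs across a corner of the graph, for example when a diode starts to conduct. It is therefore important to know how often a computed path does so.

In a circuit with capacitors or inductors the parameter is itself the output of a numerical scheme. The model is then a differential generalized equation \cite{CDKV,CPR},
\begin{equation}\label{eqDGE}
\dot x(t)=g(t,x(t),u(t)),\qquad 0\in F(t,x(t),u(t)),\qquad t\in[0,T].
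\end{equation}
On the grid $t_k=kh$, a linear multistep method replaces it by
\begin{equation}\label{eqLMM}
\sum_{j=0}^s\alpha_jx_{k+j}=h\sum_{j=0}^s\beta_j\,g(t_{k+j},x_{k+j},u_{k+j}),\qquad 0\in F(t_k,x_k,u_k).
\end{equation}

For exact solutions, infinitely many switches in finite time are known as Zeno behaviour. It was excluded by J. Shen and J.-S. Pang \cite{SP,PS} for linear complementarity systems with the P-property and for a class of strongly regular variational systems; see also \cite{HP}. Uniform bounds were obtained by H. Sussmann \cite{Sus} for certain piecewise analytic fields, by J. Shen \cite{Shen} for piecewise affine systems, and by D. Novikov and S. Yakovenko \cite{NY} for polynomial fields. The preprint \cite{Grad} studies non-oscillation of gradient trajectories, and \cite{GHRS} uses finiteness of the exact transitions as a hypothesis in error estimates. Statements about exact solutions do not control the computed points, which can zigzag across a boundary while converging. We are not aware of a published general bound for them that is independent of $h$.

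We show that the answer depends on the method, and we determine it for \eqref{eqLMM}. Suppose that $g$ and the solution mapping $(t,x)\mapsto u$ are Lipschitz continuous and definable. Let $\alpha(\zeta)=\sum\alpha_j\zeta^j$ and $\beta(\zeta)=\sum\beta_j\zeta^j$ have no common root, and let $\alpha(1)=0$. The worst-case number of switches then has order $h^{-\gamma}$, where
\begin{equation}\label{eqGamma}
\gamma:=\begin{cases}1-1/\mu&\text{if all roots of $\alpha$ are real and positive, with maximal multiplicity $\mu$,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}
So bounded switching is governed by a root condition, as stability is in the theory of G. Dahlquist \cite{Dah}. The two-step backward differentiation formula satisfies it. The formulas with three or more steps, and all Adams methods with two or more steps, do not.

The upper bounds follow from Theorem \ref{thmMain} on recursions $x_{k+1}=\psi(x_k+V(x_k))$. Here $\psi$ acts coordinatewise, is nondecreasing and piecewise affine, and may be far from the identity. For $V=0$, linear $\psi$ and a half-space, the theorem is a qualitative form of Descartes' rule for exponential sums. T. Scanlon \cite{Sca} used o-minimality to study orbits of certain analytic maps by embedding them in definable curves. We use no such embedding. We compare the orbit with an orbit of lower dimension, in a weighted norm selected by Ramsey's theorem from the growth of the oscillation itself. The other ingredients are Rolle's argument as in \cite{Kho}, Perron's method for dichotomies \cite{Cop}, and Lipschitz decompositions of definable sets \cite{KP,Paw}.

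Section 2 collects the geometric tools, and Section 3 contains two lemmas on sequences. The general bound is proved in Section 4 and the root condition in Section 5. Section 6 returns to the semismooth$^*$ Newton step. Section 7 applies the results to electric circuits.

\section{Preliminaries}

We fix an o-minimal structure on the real field and call its sets and mappings \emph{definable} \cite{vdD,DM}. Semialgebraic sets form one such structure. A larger one contains the exponential function and all analytic functions restricted to compact boxes. A family $(Z_p)$ is definable if the set $\{(p,x):x\in Z_p\}$ is, and similarly for mappings. We freely use cell decomposition, definable choice and Whitney stratification.

In Sections 2--5 the norm is the maximum norm, and afterwards it is Euclidean. This choice affects only constants. The $i$-th coordinate of $x_k$ is $x_{k,i}$, and $x_{\hat\jmath}$ is the vector $x$ with its $j$-th coordinate removed. Signs take the values $-1,0,1$.

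\begin{definition}
A sequence $(x_k)$ has a \emph{switch} at $k$ with respect to a set $Z$ if exactly one of $x_k,x_{k+1}$ lies in $Z$. A real sequence has a \emph{sign change} at $k$ if its $k$-th and $(k+1)$-th terms have different signs.
\end{definition}

An \emph{interval} of indices is a finite set of consecutive integers. It \emph{contains} a switch or sign change at $k$ if it contains both $k$ and $k+1$. By \emph{blocks} we mean consecutive disjoint nonempty intervals. A sequence with $2N$ sign changes can be cut into $N$ blocks, each containing one.

We use Ramsey's theorem as follows. Colour the pairs, or the triples, of block boundaries with a fixed number of colours. If there are enough blocks, we find any prescribed number of boundaries whose pairs, or triples, all have the same colour. These boundaries delimit new, \emph{merged} blocks. In particular, let each step $k\to k+1$ carry some labels from a fixed finite set. Then we can arrange that each merged block contains exactly the same labels as the union of all merged blocks.

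The next statement is due to K. Kurdyka and A. Parusi\'nski \cite[Section 1]{KP}.

\begin{proposition}\label{propKP}
For each definable family $(A_p)$ in $\R^n$ there are $M\geq1$ and finitely many definable families $(A^j_p)$ with the following properties. Each $A_p$ is the disjoint union of the sets $A^j_p$. Any two points of $A_p^j$ are joined in $A_p^j$ by a curve of length at most $M$ times their distance.
\end{proposition}

We call the sets $A^j_p$ \emph{quasiconvex pieces}. A family of functions is \emph{elementary} if it has the form $w_p(x)=x_j-\phi_p(x_{\hat\jmath})$, where $(\phi_p)$ is a definable family of functions on $\R^{n-1}$ with a common Lipschitz constant. It is essential below that only coordinate directions occur. The following lemma is a variant of a theorem of W. Paw\l ucki \cite{Paw}.

\begin{lemma}\label{lemSigns}
For each definable family $(Z_p)$ in $\R^n$ there are finitely many elementary families such that, for each $p$, their signs at $x$ determine whether $x\in Z_p$.
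\end{lemma}

\begin{proof}
Call such a family of sets good. We use induction on $n$, the case $n=0$ being trivial. Boolean combinations of good families are good. By induction, so are cylinders, that is, definable families that do not involve one of the coordinates. A definable subfamily of $\{w_p=0\}$, with $w_p$ elementary, is the intersection of $\{w_p=0\}$ with a cylinder. Hence it is good too.

Next, let $(\eta_p)$ be a definable family of $C^1$ functions on open sets $U_p\subset\R^{n-1}$, with partial derivatives bounded by $1$. On each quasiconvex piece $U$ of $U_p$, the function $\eta_p$ is Lipschitz with a uniform constant $\ell$. It has the definable $\ell$-Lipschitz extension $y\mapsto\inf_{z\in U}(\eta_p(z)+\ell\|y-z\|)$. Therefore
\begin{equation}\label{eqGood}
\{x: x_{\hat\jmath}\in U_p,\ x_j-\eta_p(x_{\hat\jmath})\text{ has a given sign}\}\quad\text{is good.}
\end{equation}

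Write $x=(x',x_n)$. By cell decomposition it suffices to treat the sets
$$Y_p=\{x:x'\in A_p,\ x_n-\theta_p(x')\text{ has a given sign}\}$$
with definable $(A_p)$ and $(\theta_p)$, and we may subdivide $(A_p)$.

Suppose that all $A_p$ have empty interior. The family $(A_p)$ is good by induction. Each $A_p$ lies in the union of the zero sets of its elementary functions, since elsewhere their signs are locally constant. So $(Y_p)$ is good by the first paragraph.

We may thus assume that $A_p$ is open and $\theta_p$ is $C^1$. If all partial derivatives of $\theta_p$ are bounded by $1$, we use \eqref{eqGood}. After further subdivision, the remaining case is the following. For some $j<n$, the derivative $\partial_j\theta_p$ has constant sign, $|\partial_j\theta_p|\geq\max\{1,|\partial_i\theta_p|\}$ for all $i$, and $A_p$ meets each line parallel to the $j$-th axis in an interval.

Solving $x_n=\theta_p(x')$ for $x_j$ gives $x_j=\eta_p(x_{\hat\jmath})$ on an open set $U_p$. The partial derivatives of $\eta_p$ are bounded by $1$. Let $x'\in A_p$. If $x_{\hat\jmath}\in U_p$, the sign of $x_n-\theta_p(x')$ is determined by that of $x_j-\eta_p(x_{\hat\jmath})$. If $x_{\hat\jmath}\notin U_p$, it does not depend on $x_j$. So $Y_p$ is a Boolean combination of cylinders and sets of the form \eqref{eqGood}.
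\end{proof}

\section{Weights and comparison sequences}

In this section we show that a sequence cannot oscillate for long if it has non-oscillating approximations in sufficiently many weighted norms. Definability plays no role here.

Let $\mathcal R\subset[0,\infty)$ be a finite set of \emph{rates}. A \emph{gap} is a pair $0<a<b$ with $\mathcal R\cap(a,b)=\emptyset$. A \emph{weight} for this gap is a positive sequence with
$$aE_k\leq E_{k+1}\leq bE_k.$$
Put $H(j):=\min\{a^j,b^j\}$, which is $a^j$ for $j\geq0$ and $b^j$ for $j\leq0$. Every weight satisfies
\begin{equation}\label{eqWeight}
H(k-l)E_l\leq E_k .
\end{equation}
A sequence $(\rho_k)$ in $\R^q$ is \emph{simple} on an interval if two conditions hold there:
\begin{itemize}
\item $\|\rho_k\|=\sigma\rho_{k,j}$ for a fixed index $j$ and a fixed $\sigma\in\{-1,1\}$;
\item the sequences $a^{-k}\|\rho_k\|$ and $b^{-k}\|\rho_k\|$ are both monotone.
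\end{itemize}
If $J$ is a union of at least three consecutive blocks, then $J^\circ$ denotes $J$ without its first and last block.

\begin{lemma}\label{lemEnvelope}
For all $r,P\in\mathbb N$ there is $N(r,P)$ with the following property. Let $|\mathcal R|\leq r$, and let $(w_k)$ be a sequence in $\R^q$ whose index interval is cut into blocks. Assume that:
\begin{enumerate}
\item[\rm(i)] on each block, $w$ is not identically zero, and each coordinate of $w$ takes a nonnegative and a nonpositive value;
\item[\rm(ii)] for each union $J$ of at least three consecutive blocks, each gap, and each weight with $E_k\geq\|w_k\|$ on $J$, there is a sequence $(\rho_k)$ with $\|w_k-\rho_k\|\leq E_k/4$ on $J^\circ$, such that $J^\circ$ splits into at most $P$ intervals on which $\rho$ is simple.
\end{enumerate}
Then there are fewer than $N(r,P)$ blocks.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the gap.} List the positive rates in increasing order. Add a first number $c>0$ so small that the nonzero terms of $c^{-k}\|w_k\|$ strictly increase. Add a last number so large that they strictly decrease.

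Three block boundaries delimit two adjacent intervals. For each $c$ in the list, record whether the maximum of $c^{-k}\|w_k\|$ on the first interval is at most its maximum on the second. This uses at most $2^{r+2}$ colours. If there are enough blocks, Ramsey's theorem gives merged blocks $C_0,\dots,C_{3P+3}$ along which, for each $c$, these maxima are nondecreasing or decreasing. They increase for the first number and decrease for the last. Hence there are neighbours $a<b$ in the list such that the maxima are nondecreasing for $a$ and decreasing for $b$. The pair $(a,b)$ is a gap.

Let $J:=C_0\cup\dots\cup C_{3P+3}$ and
$$E_k:=\max_{l\in J}H(k-l)\|w_l\|.$$
This is a weight, because $aH(j)\leq H(j+1)\leq bH(j)$, and $E_k\geq\|w_k\|$. Call $k$ a \emph{contact index} if $E_k=\|w_k\|$.

\emph{Step 2: each set $C_{i-1}\cup C_i$ contains a contact index.} Let $k'$ maximize $b^{-l}\|w_l\|$ on $C_i$. Let $k$ maximize $a^{-l}\|w_l\|$ over $l\in J$ with $l\leq k'$. By the choice of $a$, we can take $k\in C_{i-1}\cup C_i$. For $l\leq k'$ we have $H(k-l)\|w_l\|\leq a^{k-l}\|w_l\|\leq\|w_k\|$. For $l>k'$, the choice of $b$ gives
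$$H(k-l)\|w_l\|=H(k-k')\,b^{k'-l}\|w_l\|\leq H(k-k')\|w_{k'}\|\leq\|w_k\|.$$

\emph{Step 3: contradiction.} Take $\rho$ from (ii). Choose a contact index in each of the $P+1$ sets $C_{3i+1}\cup C_{3i+2}\subset J^\circ$. Two of them, $k_1<k_2$, lie in one interval on which $\rho$ is simple. The interval $[k_1,k_2]$ contains a whole block. At every contact index in it, $\|\rho\|\geq\frac34E$. We claim that this inequality holds at all $k\in[k_1,k_2]$.

The maximum defining $E_k$ is attained at some $l\in[k_1,k_2]$. Indeed, for $l<k_1$,
$$H(k-l)\|w_l\|=H(k-k_1)H(k_1-l)\|w_l\|\leq H(k-k_1)\|w_{k_1}\|,$$
and $l>k_2$ is handled in the same way. By \eqref{eqWeight}, the maximizer $l$ is a contact index.

Suppose that $l\leq k$, so that $E_k=a^{k-l}E_l$. If $a^{-j}\|\rho_j\|$ is nondecreasing, then $\|\rho_k\|\geq a^{k-l}\|\rho_l\|\geq\frac34E_k$. If it is nonincreasing, then
$$\|\rho_k\|\geq a^{k-k_2}\|\rho_{k_2}\|\geq\tfrac34a^{k-k_2}E_{k_2}\geq\tfrac34E_k.$$
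For $l\geq k$ we argue symmetrically, with $b$ and $k_1$ in place of $a$ and $k_2$. This proves the claim.

With $j$ and $\sigma$ from the definition of simplicity, we obtain $\sigma w_{k,j}\geq E_k/2>0$ on $[k_1,k_2]$. This contradicts (i).
\end{proof}

The sequences $\rho$ will be produced by Perron's method. Coordinates with a rate below the gap are solved forward, and the others backward.

\begin{lemma}\label{lemShadow}
Let $E$ be a weight for $0<a<b$ on an interval $[k_0,k_1]$ with $k_1-k_0\leq K$.
\begin{enumerate}
\item[\rm(i)] Let $\xi_{k+1}=d(\xi_k+\delta_k)$ in $\R$, with $|\delta_k|\leq\theta E_k$. Suppose that $0\leq d\leq a$ and $\xi_{k_0}=0$, or that $d\geq b$ and $\xi_{k_1}=0$. Then $|\xi_k|\leq\theta KE_k$.
\item[\rm(ii)] Let $D$ be a diagonal matrix with positive entries outside $(a,b)$. Let $U$ be $\lambda$-Lipschitz, with $\lambda K\leq1/2$. Suppose that
$$y_{k+1}=D(y_k+U(y_k)+\delta_k),\qquad\|\delta_k\|\leq\lambda E_k.$$
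Then there is a sequence with $\hat y_{k+1}=D(\hat y_k+U(\hat y_k))$ and $\|y_k-\hat y_k\|\leq2\lambda KE_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the two cases of (i) we have
$$\xi_k=\sum_{l=k_0}^{k-1}d^{k-l}\delta_l\qquad\text{and}\qquad\xi_k=-\sum_{l=k}^{k_1-1}d^{k-l}\delta_l,$$
respectively. In both sums $d^{k-l}\leq H(k-l)$, so \eqref{eqWeight} gives the estimate.

For (ii), apply the appropriate formula in each coordinate. This defines a linear operator $\mathcal G$ whose norm is at most $K$ with respect to $\max_k\|e_k\|/E_k$. The mapping
$$e\longmapsto\mathcal G\big(\delta_k+U(y_k)-U(y_k-e_k)\big)_k$$
is a contraction with constant $1/2$. It sends $0$ to a sequence of norm at most $\lambda K$. Its fixed point $e$ has norm at most $2\lambda K$, and $\hat y:=y-e$ satisfies the required recursion.
\end{proof}

\section{Uniform bound on the number of switches}

In this section, $(V_p)$ is a definable family of mappings $\R^n\to\R^n$ and $(Z_p)$ is a definable family of subsets of $\R^n$.

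To prove a bound of the form $N(1+\lambda K)$, it suffices to bound the number of switches when $\lambda K\leq\delta$, for some fixed $\delta>0$. Indeed, if $\lambda>\delta$, there are at most $K\leq\lambda K/\delta$ switches. Otherwise we divide the steps into at most $1+2\lambda K/\delta$ groups of at most $\lfloor\delta/\lambda\rfloor$ steps.

We start with a linear outer mapping. No upper or lower bound on its positive eigenvalues is needed.

\begin{proposition}\label{propLinear}
There is $N$, depending only on the two families, with the following property. Let $V_p$ be $\lambda$-Lipschitz, with $\lambda>0$, and let $D$ be any diagonal matrix with positive entries. Then every sequence
$$x_{k+1}=D(x_k+V_p(x_k)),\qquad 0\leq k<K,$$
has at most $N(1+\lambda K)$ switches with respect to $Z_p$.
\end{proposition}

\begin{proof}
We use induction on $n$, for all families simultaneously. The case $n=0$ is trivial. By Lemma \ref{lemSigns} it suffices to bound the number of sign changes of $w_k:=w(x_k)$ for one elementary family. After a permutation of coordinates, and omitting $p$, we have
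$$w(x)=x_n-\phi(x'),$$
where $\phi$ is $\ell$-Lipschitz and $\ell\geq1$. We may assume that $\lambda K\leq1/(16\ell^2)$.

Cut the indices into blocks, each containing a sign change. Then condition (i) of Lemma \ref{lemEnvelope} holds. Let $\mathcal R$ consist of the diagonal entries $d_1,\dots,d_n$ of $D$. We verify (ii) for given $J$, $(a,b)$ and $E$.

Put $\pi(x):=(x',\phi(x'))$. The mapping $V\circ\pi$ is $\ell\lambda$-Lipschitz, and
$$\|V(x_k)-V(\pi(x_k))\|\leq\lambda|w_k|\leq\ell\lambda E_k.$$
Lemma \ref{lemShadow}(ii) gives a sequence on $J$ with
$$\hat x_{k+1}=D\big(\hat x_k+V(\pi(\hat x_k))\big),\qquad\|x_k-\hat x_k\|\leq E_k/(8\ell).$$
We continue it forward when needed. Since $w$ is $2\ell$-Lipschitz, $\rho_k:=w(\hat x_k)$ satisfies $|w_k-\rho_k|\leq E_k/4$.

The first $n-1$ coordinates $y_k:=\hat x_k'$ form an orbit of
$$\Psi(y):=D'\big(y+V'(y,\phi(y))\big),$$
where primes denote the first $n-1$ coordinates. The induction hypothesis applies to this orbit. So the functions of any fixed definable family change sign boundedly often along $(y_k)$. Moreover,
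$$\rho_{k+1}-d_n\rho_k=f(y_k),\qquad f(y):=d_n\big(\phi(y)+V_n(y,\phi(y))\big)-\phi(\Psi(y)).$$
For $c\in\{a,b\}$, the sequence $\tau_k:=\rho_{k+1}-c\rho_k$ therefore satisfies
$$\tau_{k+1}-d_n\tau_k=f(\Psi(y_k))-cf(y_k).$$
Both right-hand sides are values of definable families with parameters $(p,D,c)$. Hence they change sign boundedly often.

While the first right-hand side keeps its sign, $d_n^{-k}\rho_k$ is monotone, so $\rho_k$ changes sign at most twice. The same holds for the second right-hand side and $\tau_k$. Thus $J^\circ$ splits into at most $P$ intervals on which
$$\rho_k,\qquad\rho_{k+1}-a\rho_k,\qquad\rho_{k+1}-b\rho_k$$
have constant signs. The number $P$ depends only on the families. On these intervals $\rho$ is simple. Lemma \ref{lemEnvelope} now bounds the number of blocks, and hence the number of sign changes.
\end{proof}

We next allow the outer mapping to have corners and flat pieces, as resolvents of piecewise affine diode characteristics do.

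\begin{theorem}\label{thmMain}
Let $(V_p)$ and $(Z_p)$ be definable families, and let $m\in\mathbb N$. There is $N$ with the following property. Let $V_p$ be $\lambda$-Lipschitz, with $\lambda>0$. Let $\psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n))$, where each $\psi_i:\R\to\R$ is continuous, nondecreasing and piecewise affine with at most $m$ breakpoints. Then every sequence
$$x_{k+1}=\psi(x_k+V_p(x_k)),\qquad0\leq k<K,$$
has at most $N(1+\lambda K)$ switches with respect to $Z_p$.
\end{theorem}

\begin{proof}
Omit $p$, assume that $\lambda K\leq1/16$, and put $z_k:=x_k+V(x_k)$. Give step $k$ the label $(i,c)$ if $c$ is a breakpoint of $\psi_i$ and $z_{k,i}-c$ changes sign at $k$. There are at most $nm$ labels.

On an interval without labelled steps, each $\psi_i$ acts as a single affine function. Coordinates with slope zero are constant after the first step. The others obey a recursion as in Proposition \ref{propLinear}, with these constants and the intercepts as additional parameters. It therefore suffices to bound the number of labelled steps.

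Suppose that this number is large. By Ramsey's theorem, followed by merging in threes, we obtain as many blocks as we wish and a nonempty set $\mathcal C$ of labels with two properties. Each label in $\mathcal C$ occurs at least three times in each block. No other label occurs in the union of the blocks. For $(i,c)\in\mathcal C$ define
$$w^{i,c}(x):=\big(V_i(x)+\psi_i(c)-c\big)/\lambda .$$
These functions are the coordinates of a $1$-Lipschitz mapping $w$. With $w_k:=w(x_k)$ we have
\begin{equation}\label{eqKink}
z_{k,i}-c=x_{k,i}-\psi_i(c)+\lambda w^{i,c}_k .
\end{equation}
Let $\mathcal R$ consist of $1$ and all slopes of all $\psi_i$. We verify the assumptions of Lemma \ref{lemEnvelope}, which then bounds the number of blocks.

\emph{Step 1: condition {\rm(i)}.} Among three consecutive sign changes of $z_{k,i}-c$, one goes up and one goes down. At an upward change, $z_{k,i}\leq c\leq z_{k+1,i}$. Then $x_{k+1,i}\leq\psi_i(c)$, and \eqref{eqKink} gives $w_{k+1}^{i,c}\geq0$. At a downward change we get $w^{i,c}_{k+1}\leq0$.

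If $w^{i,c}$ vanished on a whole block, we would have $z_{k+1,i}-c=\psi_i(z_{k,i})-\psi_i(c)$ there. The sign could then only change to zero and stay zero, which allows one change. So (i) holds.

For the rest of the proof, fix $J$, $(a,b)$ and $E$ as in condition (ii).

\emph{Step 2: labelled coordinates are almost constant.} Let $i$ occur in $\mathcal C$. Let $c^-\leq c^+$ be the least and the greatest $c$ with $(i,c)\in\mathcal C$. All breakpoints between them also give labels in $\mathcal C$, and $z_{k,i}$ reaches no breakpoint outside $[c^-,c^+]$. Write $\Pi_I$ for the projection onto an interval $I$, and put
\begin{gather*}
\xi_k^+:=(x_{k,i}-\psi_i(c^+))_+,\qquad\xi_k^-:=(\psi_i(c^-)-x_{k,i})_+,\\
\xi^0_k:=\Pi_{[\psi_i(c^-),\psi_i(c^+)]}(x_{k,i})-\psi_i(c^-).
\end{gather*}
Let $d^+$ be the slope of $\psi_i$ just to the right of $c^+$, and $d^-$ the slope just to the left of $c^-$. Then $\xi^+_{k+1}=d^+(z_{k,i}-c^+)_+$ and $\xi^-_{k+1}=d^-(c^--z_{k,i})_+$. By \eqref{eqKink},
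$$\xi^\pm_{k+1}=d^\pm(\xi_k^\pm+\delta_k^\pm),\qquad|\delta^\pm_k|\leq\lambda\|w_k\|.$$

Next put $\bar z:=\Pi_{[c^-,c^+]}(z_{k,i})$. Monotonicity gives $\xi^0_{k+1}+\psi_i(c^-)=\psi_i(\bar z)$. Since $\psi_i$ is affine between breakpoints,
$$|\psi_i(\bar z)-(\bar z-V_i(x_k))|\leq\lambda\|w_k\|.$$
The number $\bar z-V_i(x_k)$ is the projection of $x_{k,i}$ onto $[c^--V_i(x_k),\,c^+-V_i(x_k)]$. The endpoints of this interval are within $\lambda\|w_k\|$ of $\psi_i(c^-)$ and $\psi_i(c^+)$. Hence
$$|\xi^0_{k+1}-\xi^0_k|\leq2\lambda\|w_k\|.$$

Each of $\xi^+,\xi^-,\xi^0$ vanishes somewhere in every block. For $\xi^+$ this happens just after an upward change at $c^+$. For $\xi^0$ and $\xi^-$ it happens just after an upward and a downward change at $c^-$, respectively. The rates $d^+,d^-,1$ lie outside $(a,b)$. We apply Lemma \ref{lemShadow}(i) forward from a zero in the first block of $J$, or backward from a zero in its last block. With $\bar x_i:=\psi_i(c^-)$ we obtain
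\begin{equation}\label{eqFrozen}
|x_{k,i}-\bar x_i|=|\xi_k^++\xi_k^0-\xi_k^-|\leq4\lambda KE_k\leq E_k/4\qquad\text{on }J^\circ .
\end{equation}

\emph{Step 3: the other coordinates.} If $i$ does not occur in $\mathcal C$, then $x_{k+1,i}=d_iz_{k,i}+e_i$ for $k,k+1\in J$, with constants $d_i\geq0$ and $e_i$. If $d_i=0$, then \eqref{eqFrozen} holds with $\bar x_i:=e_i$.

Collect the remaining coordinates in a vector $y_k$. Put $D:=\operatorname{diag}(d_i)$ and $U_i(y):=V_i(y,\bar x)+e_i/d_i$. By \eqref{eqFrozen}, on $J^\circ$ we have
$$y_{k+1}=D(y_k+U(y_k)+\delta_k),\qquad\|\delta_k\|\leq\lambda E_k.$$
Lemma \ref{lemShadow}(ii) gives an exact orbit $(\hat y_k)$ with $\|y_k-\hat y_k\|\leq E_k/8$. Thus $\rho_k:=w(\hat y_k,\bar x)$ satisfies $\|w_k-\rho_k\|\leq E_k/4$.

Consider the coordinates of $\rho_k$, their pairwise sums and differences, and the coordinates of $\rho_{k+1}-a\rho_k$ and $\rho_{k+1}-b\rho_k$. All are values at $\hat y_k$ of functions from finitely many definable families, which depend only on $(V_p)$ and $m$. By Proposition \ref{propLinear}, they have constant signs on each of boundedly many intervals covering $J^\circ$. On these intervals $\rho$ is simple, so condition (ii) holds.
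\end{proof}

\begin{remark}
The term $\lambda K$ is necessary, as a rotation of the plane by the angle $\lambda$ shows. Monotonicity cannot be dropped either: for $\psi(x)=-x$ and $V=0$, every step can be a switch.
\end{remark}

\section{Root condition for multistep path-following methods}

We study \eqref{eqDGE}, with $x\in\R^n$, under the following assumption.
\begin{enumerate}
\item[(A)] For each $(t,x)$ the inclusion $0\in F(t,x,u)$ has exactly one solution $u=S(t,x)$. The mappings $g$ and $S$ are definable and Lipschitz continuous.
\end{enumerate}
Put $v(t,x):=g(t,x,S(t,x))$. All equations of a scheme are supposed to be solved exactly.

\begin{definition}
Let $(\Phi_h)_{0<h\leq h_0}$ be a definable family of mappings. The scheme $X_{k+1}=\Phi_h(X_k)$ is \emph{switch-bounded} if the following holds for each $T>0$ and each definable family $(Z_p)$. The number of switches of $X_0,\dots,X_K$ with respect to $Z_p$ is bounded uniformly over $h$, $p$, $X_0$ and $K\leq T/h$.
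\end{definition}

Under (A), every Runge--Kutta method is switch-bounded. For small $h$ its stage equations are solved by a contraction. So its step on $X=(t,x)$ has the form $X\mapsto X+V_h(X)$, where $(V_h)$ is definable and $V_h$ has Lipschitz constant $\mathcal O(h)$. Proposition \ref{propLinear} applies with $D=I$.

For \eqref{eqLMM} we assume that $\alpha_s=1$, that $\alpha(1)=0$, and that $\alpha$ and $\beta$ have no common root. The state is $X_k:=(t_k,x_k,\dots,x_{k+s-1})$.

\begin{theorem}\label{thmRoot}
Consider such a method, let $\gamma$ be given by \eqref{eqGamma}, and let $T>0$ and $h=T/K$.
\begin{enumerate}
\item[\rm(i)] For each system satisfying {\rm(A)} and each definable set $Z$ there are $C,h_0>0$ with the following property. For $h\leq h_0$ and arbitrary starting values, the sequence $(t_k,x_k,u_k)_{k\leq K}$ has at most $Ch^{-\gamma}$ switches with respect to $Z$. If $\gamma=0$, the scheme is switch-bounded.
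\item[\rm(ii)] If $\gamma>0$, there are $c>0$ and a semialgebraic system satisfying {\rm(A)}, with scalar $u$, with the following property. For each small $h$ there is an initial value in the unit ball such that the method, started from exact values of the solution, has at least $ch^{-\gamma}$ switches with respect to $\{u>0\}$.
\end{enumerate}
In particular, the method is switch-bounded for all systems satisfying {\rm(A)} if and only if all roots of $\alpha$ are simple and positive.
\end{theorem}

\begin{proof}
(i) There are at most $K$ switches, which settles the case $\gamma=1$. Let all roots be positive.

For small $h$, the contraction principle determines $x_{k+s}$ as a definable function of $(h,X_k)$. It is Lipschitz in $X_k$, uniformly in $h$. Hence
$$X_{k+1}=\Lambda X_k+hU_h(X_k),$$
where $(U_h)$ is a definable family with a common Lipschitz constant. The matrix $\Lambda$ is the direct sum of the number $1$, for the time, and $n$ copies of the companion matrix of $\alpha$. Its eigenvalues are positive, and its Jordan blocks have size at most $\mu$.

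Put $\epsilon:=h^{1/\mu}\leq1$. Pass to a real Jordan basis, and multiply the vectors of each Jordan chain by $1,\epsilon,\epsilon^2,\dots$ In the new coordinates, $\Lambda=D+\epsilon L$ with $D$ positive diagonal and $L$ a fixed nilpotent matrix. The Lipschitz constant of $hU_h$ becomes $\mathcal O(h\epsilon^{1-\mu})=\mathcal O(\epsilon)$.

The step therefore has the form $X\mapsto D(X+V_h(X))$, where $(V_h)$ is definable and $V_h$ is $\mathcal O(\epsilon)$-Lipschitz. Definable families of sets remain definable in the new coordinates, with $h$ as a further parameter. Proposition \ref{propLinear} gives
$$\mathcal O(1+\epsilon K)=\mathcal O(h^{1/\mu-1})$$
switches for each such family. This covers $Z$, because $(t_k,x_k,u_k)$ is a definable function of $X_k$.

(ii) Let $\zeta_0$ be a root of $\alpha$ outside $(0,\infty)$ if there is one. Otherwise let it be a root of multiplicity $\mu$. Denote its multiplicity by $q$. Near $\zeta_0$ we can write
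$$\alpha(\zeta)/\beta(\zeta)=c_0\chi(\zeta)^q,$$
where $c_0\neq0$ and $\chi$ is holomorphic with $\chi(\zeta_0)=0$ and $\chi'(\zeta_0)=1$. Put $\omega:=c_0\mathrm i^q$ and
$$\zeta:=\chi^{-1}(\mathrm ih^{1/q})=\zeta_0+\mathrm ih^{1/q}(1+o(1)).$$
For small $h$ we have $\alpha(\zeta)=h\omega\beta(\zeta)$ and $\beta(\zeta)\neq0$, and $\zeta$ is not real. The angle $\theta:=|\arg\zeta|\in(0,\pi)$ stays away from zero if $\zeta_0\notin(0,\infty)$. Otherwise $\theta\sim h^{1/\mu}/\zeta_0$. In both cases $K\theta\geq c_1h^{-\gamma}$ for some $c_1>0$.

We excite exactly this mode by a short pulse. For $a\in\mathbb C$, let $\varpi(t,a)$ be $a$ minus its projection onto the disc of radius $|t|$ centred at $0$. This function is semialgebraic and Lipschitz. It equals $a$ for $t=0$ and vanishes for $|t|\geq|a|$. Consider the system with states $x,a_j\in\mathbb C=\R^2$ and $\tau_j\in\R$, where $s\leq j<2s$, given by
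$$\dot x=\omega x+\sum_j\varpi(t-\tau_j,a_j),\qquad\dot a_j=0,\qquad\dot\tau_j=0,\qquad0\in u-\operatorname{Re}x+N_{\R_+}(u).$$
Here $N_{\R_+}$ is the normal cone, so $u=\max\{\operatorname{Re}x,0\}$. The system satisfies (A) and does not depend on $h$.

Let $\eta_k:=0$ for $k<2s$ and $\eta_k:=\varepsilon\zeta^k$ for $k\geq2s$. Define
$$x_k:=h\sum_{j=0}^s\beta_j\eta_{k+j},\qquad f_k:=\sum_{j=0}^s(\alpha_j-h\omega\beta_j)\eta_{k+j}.$$
Polynomials in the shift operator commute, so
$$\sum_j\alpha_jx_{k+j}=h\sum_j\beta_j(\omega x_{k+j}+f_{k+j}).$$
Also $x_k=0$ for $k<s$, and $f_k=0$ unless $s\leq k<2s$.

Choose $\varepsilon>0$ so small that all $|f_k|<h$. Take the initial values $x(0)=0$, $\tau_j=jh$ and $a_j=f_j$. The forcing then equals $f_k$ at every $t_k$, and the exact $x(t)$ vanishes on $[0,t_{s-1}]$. The method keeps $a_j$ and $\tau_j$ constant, because $\alpha(1)=0$. Hence $(x_k)$ is the numerical solution with exact starting values.

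For $k\geq2s$ we have $x_k=h\varepsilon\beta(\zeta)\zeta^k$. Each step turns this number by the angle $\theta<\pi$, so no open half-plane is skipped. There are at least $(K-2s)\theta/\pi-3$ switches, which proves (ii).
\end{proof}

In this example the exact solution is a multiple of $e^{\omega t}$ for $t\geq2sh$, so the growing number of switches is produced by the method. Part (ii) is a worst-case statement in exact arithmetic. The initial value depends on $h$, and the oscillation decays rapidly if $|\zeta_0|<1$.

\begin{example}
An Adams method has $\alpha(\zeta)=\zeta^{s-1}(\zeta-1)$, so $\gamma=1$ when $s\geq2$.

The two-step backward differentiation formula has the roots $1$ and $1/3$, so $\gamma=0$. For the $s$-step formula, the roots correspond under $y=1-1/\zeta$ to those of $\sum_{j=1}^sy^j/j$. The derivative $1+y+\dots+y^{s-1}$ has at most one real root. So there are non-real roots when $s\geq3$, and $\gamma=1$.

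The root condition does not limit the order. For each $\alpha$ of degree $s$ with simple roots in $(0,1]$ and $\alpha(1)=0$, some $\beta$ gives order at least $s+1$ \cite{Dah}. Cancelling common factors preserves both the order and the root condition.
\end{example}

\begin{remark}
Uniformity of the grid matters even for the explicit Euler method. Consider $\dot x_1=1$, $\dot x_2=x_1+x_3$, $\dot x_3=0$. A step of length $\tau$ changes $x_2-x_1^2/2$ by $\tau(x_3-\tau/2)$. If $x_3=5h/6$ and the steps alternate between $h$ and $2h$, the changes alternate between $h^2/3$ and $-h^2/3$. Starting from the value $-h^2/6$, every step is a switch with respect to $\{x_2>x_1^2/2\}$.
\end{remark}

\section{Semismoothness$^*$ along the computed path}

We now show how much of uniform semismoothness$^*$ holds automatically. Let the inclusion have the form $p(t,x)\in G(u)$, as for the circuits in \cite{RV}. Let $p$ be definable and let $\Gamma:=\gph G$ be closed and definable. Put $p_k:=p(t_k,x_k)$ and $z_k:=(u_k,p_k)\in\Gamma$. With $N_\Gamma$ the limiting normal cone, define
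$$\varepsilon_k:=\max\left\{\frac{|\langle\nu,z_{k+1}-z_k\rangle|}{\|z_{k+1}-z_k\|}:\nu\in N_\Gamma(z_k),\ \|\nu\|\leq1\right\},$$
and $\varepsilon_k:=0$ if $z_{k+1}=z_k$. This is the least tolerance with which the semismooth$^*$ inequality at $z_{k+1}$ holds for the point $z_k$.

The pair $(u_k,p_k-p_{k+1})$ lies on the graph of $G-p_{k+1}$. Let $\tilde u_{k+1}$ be the result of the Newton step \eqref{eqNewton} from this pair. Then $A(u_{k+1}-\tilde u_{k+1})=(A\mid-B)(z_{k+1}-z_k)$. As in \cite[Proposition 4.3]{GO}, it follows that
\begin{equation}\label{eqNewtonError}
\|\tilde u_{k+1}-u_{k+1}\|\leq\varepsilon_k\|A^{-1}\|\,\|(A\mid B)\|_F\,\|z_{k+1}-z_k\|.
\end{equation}

\begin{theorem}\label{thmNewton}
In this setting assume {\rm(A)}, and let the points $(t_k,x_k)$ be components of the states of a switch-bounded scheme. For each $T>0$ there is $C$, independent of $h\leq h_0$ and of the starting values, such that
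$$\#\{k:t_{k+1}\leq T,\ \varepsilon_k>\varepsilon\}\leq C/\varepsilon\qquad\text{for each }\varepsilon>0.$$
If $\Gamma$ is a finite union of convex polyhedra, then $\varepsilon_k=0$ for all but at most $C$ of the indices $k$ with $t_{k+1}\leq T$.
\end{theorem}

\begin{proof}
Take a Whitney stratification of $\Gamma$. Limiting normals at a point are orthogonal to the stratum through it; see \cite{BDLS}. A Lipschitz curve in $\Gamma$ is tangent to its current stratum at almost every time. So its velocity is almost everywhere orthogonal to all limiting normals.

For a vector $c$ and $\delta>0$ put
$$Y_{c,\delta}:=\{z\in\Gamma:\dist(c,N_\Gamma(z))\leq\delta\}.$$
Split this definable family into quasiconvex pieces by Proposition \ref{propKP}. Integration along a connecting curve gives
$$|\langle c,z'-z\rangle|\leq M\delta\|z'-z\|$$
for any $z,z'$ in one piece.

Choose a maximizer $\nu_k$ in the definition of $\varepsilon_k$ as a definable function of $h$ and the state $X_k$, with $\nu_k=0$ if $z_{k+1}=z_k$. Suppose that $\|\nu_k-c\|\leq\delta$. Then $z_k\in Y_{c,\delta}$, and $\varepsilon_k\leq(M+1)\delta$ unless $z_{k+1}$ lies outside the piece containing $z_k$. Since the scheme is switch-bounded, this exception occurs at most $N_1$ times. The number $N_1$ does not depend on $c$ and $\delta$.

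The sign of each coordinate of $\nu_{k+1}-\nu_k$ is also a definable function of $(h,X_k)$. Hence each coordinate of $\nu_k$ has boundedly many intervals of monotonicity. As $\|\nu_k\|\leq1$, we get $\sum_k\|\nu_{k+1}-\nu_k\|\leq N_2$ for a constant $N_2$. So the points $\nu_k$ are covered by at most $1+N_2/\delta$ balls of radius $\delta$.

With $\delta:=\varepsilon/(M+1)$, at most $N_1(1+N_2/\delta)$ indices have $\varepsilon_k>\varepsilon$. This proves the estimate for $\varepsilon<1$. For $\varepsilon\geq1$ there are no such indices.

If $\Gamma$ is polyhedral, it is a union of relatively open cells of a hyperplane arrangement. These cells form a Whitney stratification, so $\varepsilon_k=0$ whenever $z_k$ and $z_{k+1}$ lie in the same cell. The cell changes boundedly often.
\end{proof}

Suppose that $\|z_{k+1}-z_k\|\leq\ell h$ and $\|A^{-1}\|\|(A\mid B)\|_F\leq\kappa$ at all steps. By \eqref{eqNewtonError} and Theorem \ref{thmNewton}, the $j$-th largest Newton error is at most $C\kappa\ell h/j$. Thus it is $\mathcal O(h^2)$ outside any fixed positive fraction of the grid points. For polyhedral $G$, one Newton step is exact at all but boundedly many grid points.

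The order $1/\varepsilon$ cannot be improved, since $K$ equally spaced points on a circular arc all have $\varepsilon_k$ of order $1/K$. Note that each Newton step here starts from the exact value $u_k$. We make no claim about a method that never corrects its errors.

\section{Application to electric circuits}

If resistors make the algebraic part strongly monotone, the diode characteristics may be arbitrary definable maximal monotone mappings.

\begin{example}
Add a capacitor with capacitance $c>0$ and voltage $x$ to the circuit with a practical diode from \cite[Section 7]{RV}. The current $u$ satisfies
$$c\,\dot x=u,\qquad3\sin t-x\in\sinh u+F(u).$$
Here $F(0)=[V_1,V_2]$, $F(u)=V_2+\sqrt u$ for $u>0$, and $F(u)=V_1-\sqrt{-u}$ for $u<0$. The mapping $(\sinh+F)^{-1}$ is $1$-Lipschitz. After the source is extended from $[0,T]$ by constants, (A) holds. Runge--Kutta methods and the two-step backward differentiation formula therefore change the state of the diode a number of times that is bounded independently of $h$ and of the initial charge. Theorem \ref{thmNewton} applies to them as well.
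\end{example}

A diode in series with an inductor leads instead to an inclusion $\dot x\in v(t,x)-F(x)$, which is not covered by (A). For $\theta\in\{0,1\}$ consider the scheme
\begin{equation}\label{eqEuler}
x_{k+1}=(I+hF)^{-1}\big(x_k+hv(t_{k+\theta},x_{k+\theta})\big).
\end{equation}
For $\theta=0$ it is the forward-backward mapping used in \cite{RV}, run along the grid. For $\theta=1$ it is the implicit Euler method. When $F$ is a normal cone, it is a form of Moreau's catching-up algorithm \cite{Mor}.

\begin{theorem}\label{thmDiodes}
Let $v$ be definable and Lipschitz continuous. For small $h_0$, the scheme \eqref{eqEuler} is switch-bounded in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $F(x)=F_1(x_1)\times\dots\times F_n(x_n)$, where each $F_i$ is maximal monotone and its graph is a polygonal line with at most $m$ corners. The bound and $h_0$ are the same for all such $F$.
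\item[\rm(ii)] $F=\partial\varphi$ for a proper polyhedral convex function $\varphi$, and $v$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Append $t$ to the state. Resolvents are nonexpansive, so for small $h$ the step $\Phi_h$ is well defined and $2$-Lipschitz. Put $f_h:=v$ if $\theta=0$ and $f_h:=v\circ\Phi_h$ if $\theta=1$. Then
$$x_{k+1}=(I+hF)^{-1}(x_k+hf_h(x_k)),$$
where $(f_h)$ is a definable family with a common Lipschitz constant. In case (i) we include the data of $F$ among the parameters and apply Theorem \ref{thmMain}.

In case (ii), $\partial\varphi$ has finitely many nonempty values $P_i$, all of them polyhedra. For $k\geq1$ define $i(k)$ by $\partial\varphi(x_k)=P_{i(k)}$. Put $y_k:=f_h(x_k)$ and $d_k:=(x_{k+1}-x_k)/h$. By monotonicity, $(y_k,d_k)\in Q_{i(k)\,i(k+1)}$, where
$$Q_{ij}:=\{(y,d):y-d\in P_j,\ \langle d,\xi\rangle\geq0\text{ for all }\xi\in P_j-P_i\}.$$
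Each $Q_{ij}$ is a convex polyhedron, and so is its projection $Y_{ij}$ onto the variable $y$.

Let $m_i(y)$ be the element of least norm in $y-P_i$. It is a semialgebraic $1$-Lipschitz function of $y$. On $Q_{ij}$ we have $\langle d,m_i(y)-d\rangle\geq0$ and $\langle m_j(y),d-m_j(y)\rangle\geq0$. This gives a form of the classical decrease of the slope along proximal steps:
\begin{equation}\label{eqSlope}
\|d-m_i(y)\|^2+\|d-m_j(y)\|^2\leq\|m_i(y)\|^2-\|m_j(y)\|^2 .
\end{equation}
In particular, while $i(k)=i$ is constant, the sequence is an orbit of $I+h\,m_i\circ f_h$, to which Proposition \ref{propLinear} applies. So it suffices to bound the number of changes of $i(k)$ when $hK\leq\delta$, for a small fixed $\delta\leq1$.

By the same proposition, some $N_0$ bounds the number of changes of $\partial\varphi$ along any orbit of any $I+h\,m_i\circ f_h$ with $hK\leq1$. Suppose that $i(k)$ changes very often. Label each step by $(i(k),i(k+1))$. Ramsey's theorem gives many blocks, each containing more than $N_0$ changes and the same set $\mathcal E$ of labels as their union. The directed graph with edges $\mathcal E$ is strongly connected. Fix one of its vertices $i_0$.

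Let $y\in Y:=\bigcap_{e\in\mathcal E}Y_e$. By \eqref{eqSlope} and strong connectivity, $\|m_i(y)\|$ is the same at all vertices. Then \eqref{eqSlope} shows that $d=m_{i_0}(y)$ whenever $(y,d)\in Q_e$ with $e\in\mathcal E$. Define
$$w(x):=\big(\dist(f_h(x),Y_e)\big)_{e\in\mathcal E}.$$
We claim that, with a fixed constant $\kappa$, all steps within the union of the blocks satisfy
\begin{equation}\label{eqHoffman}
\|d_k-m_{i_0}(y_k)\|\leq\kappa\|w(x_k)\|.
\end{equation}
If $Y\neq\emptyset$, let $e$ be the label of step $k$. Hoffman's error bound \cite{Hof} gives a point of $Q_e$ with first component in $Y$ at distance $\mathcal O(\|w(x_k)\|)$ from $(y_k,d_k)$, and \eqref{eqHoffman} follows. If $Y=\emptyset$, then $\|w(x_k)\|$ is bounded away from zero, because the $y_k$ lie in a fixed compact set. The left side of \eqref{eqHoffman} is bounded by \eqref{eqSlope}, so the claim holds again.

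Now take $\mathcal R=\{1\}$. By \eqref{eqHoffman} and Lemma \ref{lemShadow}(ii), each weight majorizing $w(x_k)$ gives an orbit $(\hat x_k)$ of $I+h\,m_{i_0}\circ f_h$ with $\|x_k-\hat x_k\|=\mathcal O(\delta E_k)$. Put $\rho_k:=w(\hat x_k)$. For small $\delta$, condition (ii) of Lemma \ref{lemEnvelope} follows from Proposition \ref{propLinear}, as in Step 3 of the proof of Theorem \ref{thmMain}.

Each coordinate of $w(x_k)$ vanishes somewhere in every block. Since there are many blocks, Lemma \ref{lemEnvelope} forces $w(x_k)=0$ on a whole block. By \eqref{eqHoffman}, the sequence is an orbit of $I+h\,m_{i_0}\circ f_h$ there. That block then contains at most $N_0$ changes, a contradiction.
\end{proof}

Case (i) covers uncoupled inductors in series with ideal diodes, Zener diodes, or their piecewise affine regularizations, uniformly in the on and off resistances. Case (ii) allows ideal and Zener diodes carrying arbitrary linear combinations of the inductor currents. It also allows a symmetric positive definite inductance matrix, which a linear substitution removes.

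\section{Conclusion}

For differential generalized equations with Lipschitz definable right-hand side and solution mapping, we determined the worst-case number of switches of linear multistep methods on uniform grids. It is bounded exactly when the first characteristic polynomial has simple positive roots. For such methods, and for Runge--Kutta methods, the semismooth$^*$ inequality with tolerance $\varepsilon$ holds between consecutive computed points with $\mathcal O(1/\varepsilon)$ exceptions. Bounded switching also holds for Euler schemes with separable piecewise affine or polyhedral diode laws.

Our constants come from cell decomposition and Ramsey's theorem and are not explicit. We do not know whether Theorem \ref{thmMain} remains true for arbitrary nondecreasing definable functions $\psi_i$. A positive answer would extend Theorem \ref{thmDiodes} to the square-root characteristic of a practical diode.

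\end{document}
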